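\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of Timing-Based Safety for Well-Posed\\ Resilient Cyber-Physical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyber-physical system (CPS) under attack must stay safe while its controller recovers. Al Maruf, Niu, Clark, Mertoguno and Poovendran gave conditions on the control policy and the recovery times under which the system stays safe and returns to a prescribed level set. Their proof combines an invariance lemma, obtained from Nagumo's theorem, with repeated integration in each cyber status. In this paper, we give a shorter proof that uses neither. We run a copy of the plant behind a safety filter. The copy is safe by monotonicity, so the filter never acts, and the copy is therefore the true trajectory. The proof covers every relative degree and any number of statuses, with the original non-strict inequalities. We make three regularity conventions explicit: the closed loop is continuous with unique solutions, the trajectory lies in the interior of the state space, and the relative degree holds on a neighborhood of the safety set. Examples show that the statement is false if any one of them is deleted.
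\end{abstract}

\section{Introduction}\label{sec:intro}

An attack on the controller of a cyber-physical system (CPS) can push the plant out of its safe operating range. Cyber resilient architectures (CRAs) respond by restarting, restoring or replacing the controller. Each response takes time, during which the plant has to remain safe.

Al Maruf et al.~\cite{maruf} describe these architectures by a single hybrid model. Their main result, \cite[Theorem~5.3]{maruf}, concerns a safety set $\cC=\{h\ge0\}$, where $h$ has relative degree $r$. It turns lower bounds on the $r$-th time derivative of $h$, one for each cyber status, into a guarantee that the state remains in $\cC$ and returns to a level set $\cA$ by a given deadline.

The proof in \cite{maruf} has two parts. A lemma derives the invariance of $\cA$ from Nagumo's theorem. The derivative bounds are then integrated $r$ times in each status, and the resulting estimates are carried from one status to the next. Two points in this calculation need further argument. The bounds are known only on $\cC$, yet they are integrated along a trajectory that has not been shown to stay in $\cC$. Also, the bound for the last status is known only outside $\cA$, and the trajectory may enter $\cA$ before the deadline.

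In this paper, we reverse the order of the argument. We \emph{enforce} the bounds on a copy of the plant, wherever that copy goes, so that its safety follows from the signs of a few derivatives. The hypotheses then say that nothing had to be enforced. We make the following contributions.
\begin{itemize}
\item We prove \cite[Theorem~5.3]{maruf} with no auxiliary lemma, no invariance theorem and no status-by-status estimates. Beyond calculus, we use only existence and uniqueness for ordinary differential equations. The same argument settles the two points above.
\item We state the regularity under which the theorem is to be read (Assumption~\ref{as:reg}): a continuous closed loop with unique solutions, a trajectory interior to the state space, and relative degree in its usual local sense. These conventions are not spelled out in \cite{maruf}. We show by examples that the statement fails when any one is deleted.
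\item We show that the conventions can all be dropped if the timing condition holds strictly and the bound for the last status is non-negative.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:frame} recall the setting. Section~\ref{sec:sol} contains the proof, Section~\ref{sec:case} gives the examples, and Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:rel}

The closest work is \cite{maruf}. The model, the theorem and the polynomials that make up our comparison function all come from there. That paper extends a result for relative degree one \cite{niu}. Later work on interconnected CPS \cite{badr} integrates first-order bounds in a similar way. We know of no other proof of the general theorem.

Differential inequalities are a standard alternative to Nagumo's theorem. Konda, Ames and Coogan~\cite{konda} obtain invariance by scalar comparison when the barrier inequality holds on the whole domain. They also show that this reasoning can fail when the inequality holds only on the set itself, which is the form of the hypotheses in \cite{maruf}. The monotonicity of a chain of integrators, which we use, is the simplest case of the M\"uller--Kamke comparison principle \cite[\S10]{walter}; see \cite{panja} for a recent use of that principle in verification. Polynomials in time with a constant $r$-th derivative also appear in the barrier functions of Breeden and Panagou~\cite{breeden}.

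Our filter is the pointwise minimum-norm controller \cite{freeman}, familiar from barrier-function quadratic programs \cite{ames,singletary}. Modifying an equation and then showing that the modification is inactive is the classical truncation device of the method of lower and upper solutions \cite{decoster}. Passing from one safe solution to invariance by uniqueness is also classical, and is how Nagumo's original result is applied. Our contribution is to combine these ideas into one short argument for the whole attack cycle.

\section{System and Threat Model}\label{sec:model}

This section recalls the parts of the model of \cite{maruf} that enter the theorem.

\subsection{System Model}

The plant is
\begin{equation}\label{eq:dyn}
\dot x_t=f(x_t)+g(x_t)u_t,\qquad x_t\in\cX\subset\R^n,\quad u_t\in\cU\subset\R^m,
\end{equation}
where $f$ and $g$ are Lipschitz on $\R^n$ and $\cU$ is a compact box. Solutions are locally absolutely continuous and satisfy \eqref{eq:dyn} almost everywhere (a.e.). The safety set is $\cC=\{x\in\cX:h(x)\ge0\}$ for a function $h:\R^n\to\R$.

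\subsection{Threat Model}

Each cyber status, or \emph{location}, $l$ has a set $Inv_u(l)\subset\cU$ of possible inputs. For instance, this set is $\cU$ while the controller is corrupted and $\{0\}$ during a restart. Until recovery, we allow any measurable input signal with values in the current set. This includes the piecewise constant attacks of \cite{maruf}. We work with the signal that was actually applied, so the adversary may choose it with full knowledge of the state.

\section{Cyber Resilient Framework}\label{sec:frame}

We next describe one attack cycle and the guarantee to be established.

\subsection{Timing Behaviors}

During an attack cycle $[t_1,t_2]$, the system visits locations $l_1=\mathit{corrupted},l_2,\dots,l_k$. The state does not jump at transitions. Given timing parameters $\tau_1,\dots,\tau_k\ge0$, put
\[
\xi_1=t_1,\qquad \xi_{j+1}=\xi_j+\tau_j,\qquad\text{where }\xi_{k+1}\le t_2 .
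\]
For $j<k$, the system is at $l_j$ during $[\xi_j,\xi_{j+1})$. It is at $l_k$ during $[\xi_k,t_2]$, where it applies $u_t=\mu(x_t)$ for a policy $\mu:\cX\to Inv_u(l_k)$. We fix one such trajectory $(x_t)_{t\in[t_1,t_2]}$.

\subsection{Problem Formulation}

\begin{problem}\label{prob}
Suppose that $x_{t_1}$ lies in a level set $\cA\subset\cC$. Deduce from the conditions of \cite{maruf} that the state is in $\cC$ throughout the cycle and in $\cA$ from time $\xi_{k+1}$ on.
\end{problem}

\section{Proposed Solution Approach}\label{sec:sol}

We fix notation and regularity conventions, and then solve Problem~\ref{prob}.

\subsection{Preliminaries}

An extended class $\mathcal K$ function $\alpha$ is continuous and strictly increasing, with $\alpha(0)=0$. We write $L_f$ and $L_g$ for Lie derivatives and take $h,L_fh,\dots,L_f^{r-1}h$ to be continuously differentiable, so that
\[
\beta(x)=L_gL_f^{r-1}h(x),\qquad w(x,u)=L_f^rh(x)+\beta(x)u
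\]
are defined and continuous. The function $h$ has \emph{relative degree} $r$ on a set if, on that set, $\beta\ne0$ and $L_gL_f^ih=0$ for $0\le i\le r-2$. Along a solution that stays in such a set, with any $\R^m$-valued input, the chain rule shows that $y(t)=h(x_t)$ satisfies
\begin{equation}\label{eq:chain}
y^{(i)}=L_f^ih(x_t)\quad(0\le i<r),\qquad y^{(r)}=w(x_t,u_t)\quad\text{a.e.},
\end{equation}
with $y^{(r-1)}$ locally absolutely continuous.

\begin{assumption}\label{as:reg}
(i) The policy $\mu$ is continuous, and solutions of $\dot x=f(x)+g(x)\mu(x)$ are unique forward in time. (ii) The trajectory lies in the interior of $\cX$. (iii) The relative degree of $h$ is $r$ on an open set containing $\cC$.
\end{assumption}

Parts (i) and (ii) are standard hypotheses of Nagumo's invariance theorem (see \cite[Proposition~2]{konda}), on which \cite{maruf} relies. They hold when $\mu$ is locally Lipschitz and $\cX$ is open. Part (iii) is the usual local meaning of having relative degree $r$ at the points of $\cC$ \cite[\S4.1]{isidori}. We let $\Omega$ be the intersection of the open set in (iii) with the interior of $\cX$.

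We will use Carath\'eodory's existence theorem in the following form.

\begin{fact}[{\cite[\S I.5]{hale}}]\label{fact}
Let $\Omega\subset\R^n$ be open. Let $F:[a,b]\times\Omega\to\R^n$ be measurable in $t$, continuous in $x$, and bounded on compact sets. From any initial state in $\Omega$ at time $a$, the equation $\dot x=F(t,x)$ has a solution that either reaches time $b$ or is contained in no compact subset of $\Omega$.
\end{fact}

\subsection{Safety of the Control Policy and Timing Parameters}

The inequalities and the conclusion below are those of \cite[Theorem~5.3]{maruf}.

\begin{theorem}\label{thm}
Let Assumption~\ref{as:reg} hold. Let $c_0,\dots,c_{r-1}\ge0$ and
\[
\cA=\{x\in\cX: L_f^ih(x)\ge c_i\text{ for }0\le i<r\}.
\]
Suppose that constants $s_1,\dots,s_k$ and an extended class $\mathcal K$ function $\alpha$ satisfy
\begin{subequations}\label{eq:c}
\begin{align}
&w(x,u)\ge s_j, && (x,u)\in\cC\times Inv_u(l_j),\ 1\le j<k,\label{ca}\\
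&w(x,\mu(x))\ge s_k, && x\in\cC\setminus\cA,\label{cb}\\
&w(x,\mu(x))\ge-\alpha\big(L_f^{r-1}h(x)-c_{r-1}\big), && x\in\cA,\label{cc}\\
&\sum_{i=0}^{r-1}\frac{a_{j-1,i}(t-\xi_j)^i}{i!}+\frac{s_j(t-\xi_j)^r}{r!}\ge0, && t\in[\xi_j,\xi_{j+1}],\ 1\le j\le k,\label{cd}\\
&a_{k,i}\ge c_i, && 0\le i<r,\label{ce}
\end{align}
\end{subequations}
where
\begin{equation}\label{eq:rec}
a_{0,i}=c_i,\qquad a_{j,r-p}=\sum_{i=1}^p\frac{a_{j-1,r-i}\,\tau_j^{p-i}}{(p-i)!}+\frac{s_j\tau_j^p}{p!}\qquad(1\le p\le r,\ 1\le j\le k).
\end{equation}
If $x_{t_1}\in\cA$, then $x_t\in\cC$ for all $t\in[t_1,t_2]$, and $x_t\in\cA$ for all $t\in[\xi_{k+1},t_2]$.
\end{theorem}

\begin{proof}
Let $P$ be the $C^{r-1}$ piecewise polynomial with $P^{(i)}(t_1)=c_i$ for $i<r$ and $P^{(r)}=s_j$ on $(\xi_j,\xi_{j+1})$. Recursion \eqref{eq:rec} is Taylor's formula for $P^{(r-p)}$ across $[\xi_j,\xi_{j+1}]$. Hence $a_{j,i}=P^{(i)}(\xi_{j+1})$, and \eqref{cd} and \eqref{ce} say that
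\begin{equation}\label{eq:P}
P\ge0\ \text{ on }[t_1,\xi_{k+1}],\qquad P^{(i)}(\xi_{k+1})\ge c_i\quad(i<r).
\end{equation}

Run a copy $\hat x$ of the plant in $\Omega$, starting from $x_{t_1}$. Let $v$ be the given signal $u_t$ before $\xi_k$ and $\mu(\hat x_t)$ afterwards. Feed the copy the filtered input
\begin{equation}\label{eq:filter}
\hat u=v+\max\{0,\ \sigma-w(\hat x,v)\}\,\frac{\beta(\hat x)^\top}{\|\beta(\hat x)\|^2}\in\R^m,
\qquad\text{so that}\quad w(\hat x,\hat u)\ge\sigma .
\end{equation}
The threshold is $\sigma=P^{(r)}(t)$ until the first time $\theta\in[\xi_k,\xi_{k+1}]$ at which $\hat x\in\cA$, and $\sigma=-\alpha(L_f^{r-1}h(\hat x)-c_{r-1})$ from then on. Fact~\ref{fact} provides the copy: apply it on $[t_1,\xi_{k+1}]$, stop at $\theta$ if this time occurs, and apply it again on $[\theta,t_2]$. We argue on the interval where the copy exists. By \eqref{eq:chain}, $y(t)=h(\hat x_t)$ satisfies $y^{(r)}\ge\sigma$ a.e.

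\emph{Step 1: the copy is safe and recovers.} Up to $\theta$ we have $(y-P)^{(r)}\ge0$, and the lower derivatives of $y-P$ start non-negative. A function that starts non-negative and has non-negative derivative stays non-negative, so $y^{(i)}\ge P^{(i)}$ for $i=r-1,\dots,0$ in turn. By \eqref{eq:P}, the copy stays in $\cC$, and $\theta$ occurs at the latest when the copy reaches time $\xi_{k+1}$. After $\theta$, the function $y^{(r-1)}$ is nondecreasing on any interval where it is below $c_{r-1}$, so it never falls below $c_{r-1}$. Since every $c_i\ge0$, the functions $y^{(r-2)},\dots,y$ are in turn nondecreasing, and the copy stays in $\cA$.

\emph{Step 2: the copy is the true trajectory.} The copy is in $\cC$ before $\xi_k$, in $\cC\setminus\cA$ from $\xi_k$ until $\theta$, and in $\cA$ afterwards. In these three periods, \eqref{ca}, \eqref{cb} and \eqref{cc} respectively give $w(\hat x,v)\ge\sigma$. Thus $\hat u=v$ a.e., and $\hat x$ solves the same initial value problem as $x$. Its solution is unique, by the Lipschitz property before $\xi_k$ and by Assumption~\ref{as:reg}(i) afterwards. Hence $\hat x=x$. In particular, the copy stays in the compact set $K=\{x_t:t\in[t_1,t_2],\ h(x_t)\ge0\}\subset\Omega$, so by Fact~\ref{fact} it reaches $\theta$ and then $t_2$. Step~1 is now the assertion of the theorem.
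\end{proof}

Step~1 does the work of both the invariance lemma and the iterated integrals of \cite{maruf}. The transitions between locations need no treatment, because $y-P$ is a single $C^{r-1}$ function across them. Step~2 justifies using bounds that are assumed only inside $\cC$ and $\cA$.

The proof also accommodates two variations of the setting.

\begin{remark}
The definition in \cite{maruf} allows $\alpha$ to be given only on an interval $[-b,a)$ with $a,b>0$. In that case, run the copy after $\theta$ in the open set $\{x\in\Omega:-b<L_f^{r-1}h(x)-c_{r-1}<a\}$. This set contains $\cA\cap\Omega$, since \eqref{cc} evaluates $\alpha$ on $\cA$. The proof is unchanged, with $K\cap\cA$ in place of $K$ after $\theta$.
\end{remark}

\begin{remark}
In place of Assumption~\ref{as:reg}(iii), suppose that the relative degree is $r$ on $\cC$ alone, and that the gradients of $h,\dots,L_f^{r-2}h$ are linearly independent at the points of $\cC$ where $h=0$. Wherever these gradients are independent, project the columns of $g$ onto their orthogonal complement. This changes nothing on $\cC$. It gives a continuous input matrix for which $h$ has relative degree $r$ on an open set $\Omega$ with $K\subset\Omega\subset\cX$. Use this matrix for the copy. Step~1 keeps the copy in $\cC$, where the two matrices agree, so Step~2 and the theorem still hold.
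\end{remark}

When the design has a margin, Step~1 applies directly to the true trajectory.

\begin{proposition}\label{prop}
Suppose that $h$ has relative degree $r$ on $\cC$, that \eqref{eq:c} holds with strict inequality in \eqref{cd}, and that $s_k\ge0$. Then the conclusion of Theorem~\ref{thm} holds for every trajectory with $x_{t_1}\in\cA$, without Assumption~\ref{as:reg}.
\end{proposition}

\begin{proof}
Here $P>0$, and in particular $c_0>0$. Define $y$ and $\theta$ from $x$ itself, and work up to the first zero of $y$, or up to $t_2$ if there is none. On this interval $x_t\in\cC$, so \eqref{eq:chain} holds. Before $\theta$, \eqref{ca} and \eqref{cb} give $y^{(r)}\ge P^{(r)}$ a.e. After $\theta$, \eqref{cb} gives $y^{(r)}\ge s_k\ge0$ at almost every time when $y^{(r-1)}<c_{r-1}$. These are the only differential inequalities used in Step~1. That step yields $y\ge P>0$ up to $\theta$ and $y\ge c_0>0$ afterwards. Hence $y$ has no zero, and Step~1 applies on all of $[t_1,t_2]$.
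\end{proof}

\section{Case Study}\label{sec:case}

We show that no part of Assumption~\ref{as:reg} can be deleted from Theorem~\ref{thm}. Each example satisfies \eqref{eq:c} and the other two parts, and has a trajectory that starts in $\cA$ and leaves $\cC$. We take $[t_1,t_2]=[0,5]$ and $\alpha(s)=s$ throughout.

\subsection{Regularity of the Policy}

Let $\cX=\R$, $\dot x=1+u$, $\cU=[-2,0]$, $h(x)=x$, $r=1$ and $c_0=1$. Take the locations $\mathit{corrupted}$, $\mathit{restart}$, $\mathit{normal}$, with
\[
(\tau_1,\tau_2,\tau_3)=(1,1,0),\qquad (s_1,s_2,s_3)=(-1,1,-1).
\]
Then $P(t)=|1-t|$ on $[0,2]$. Conditions \eqref{eq:c} hold whenever the closed-loop velocity $F=1+\mu$ takes values in $[-1,1]$ and is non-negative on $\cA=[1,\infty)$. Starting from $x_0=1$, the attack $u=-2$ followed by the restart gives $x_2=1$.

The continuous choice $F(x)=-\min\{1,\sqrt{\max\{0,1-x\}}\}$ lacks uniqueness. It admits the unsafe continuation $x_t=1-(t-2)^2/4$ on $[2,4]$ and $x_t=4-t$ on $[4,5]$.

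Uniqueness without continuity is not enough either. Let $F=-1$ on $(-\infty,1)$, $F(1)=1$, and $F=0$ on $(1,\infty)$. An absolutely continuous function has zero derivative a.e.\ on a level set, so a solution spends zero time at $1$ and is nonincreasing. Solutions are therefore unique, and ours continues as $x_t=3-t$, which becomes negative.

\subsection{Boundary of the State Space}

Let $\cX$ be the closed unit disk, with coordinates $(p,q)$, and let
\[
\dot p=-q,\qquad \dot q=p+u,\qquad \cU=[0,1],\qquad h=q-1 .
\]
Take $r=1$, $c_0=0$, $k=2$, $\tau_1=\tau_2=1$, $s_1=s_2=0$ and $\mu=0$. Then $P=0$ and $\cA=\cC=\{(0,1)\}$. At this point $w=u\ge0$, so \eqref{eq:c} holds. With zero input, the trajectory $(-\sin t,\cos t)$ stays in $\cX$ and leaves $\cC$ at once.

\subsection{Relative Degree on the Safety Set Alone}

Let $\cX=\R$, $\dot x=1+u$, $\cU=[-3,-2]$ and $h(x)=-x^2$. We have $L_gh=-2x$ and $L_gL_fh=-2$, so the relative degree is $2$ on $\cC=\{0\}$ but on no neighborhood of it. Take $c_0=c_1=0$, $k=2$, $\tau_1=\tau_2=1$, $s_1=s_2=0$ and $\mu=-2$. Then $P=0$, $\cA=\cC$ and $w=-2-2u\ge2$, so \eqref{eq:c} holds. Since $\dot x\le-1$, every trajectory from $0$ leaves $\cC$ at once.

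\section{Conclusion}\label{sec:con}

We gave a short proof of the safety and recovery theorem of \cite{maruf}, under explicit regularity conventions of which none can be deleted. The timing conditions describe one piecewise polynomial. A filtered copy of the plant keeps $h$ above this function until the state re-enters $\cA$ under the recovered controller, and the state remains in $\cA$ from then on. The remaining conditions say that the filter is idle, so the copy is the true trajectory.

\end{document}
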